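# A Short Proof of the Least Core Formulas for Supermodular Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong and weak least core values measure how firmly a division of profit can hold the players of a cooperative game together. For finite supermodular games with at least two players, Hatano and Yoshida (2017) expressed both values in terms of partitions and copartitions of the players, relying on a theorem of Fujishige about crossing submodular functions. In this paper, we give a short, self-contained proof of both formulas. Its main step is a single transfer between two players. It uses no linear programming duality, no truncation of set functions, no uncrossing procedure, and no theory of the kernel or nucleolus. The same argument proves the min-max form of Fujishige's theorem that the original proof cites.

## Introduction

People who share a ride, a facility, or a project must agree on how to split what they gain. The agreement is fragile if some group can do better alone. The divisions that give no group such an opportunity form the *core*, which is nonempty in every supermodular game (Shapley 1971).

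Among these divisions, one would like to choose one with the widest safety margin. Measuring the margin per group leads to the *strong least core*, and measuring it per member leads to the *weak least core* (Shapley and Shubik 1966). The main result of Hatano and Yoshida (2017, Theorems 2 and 3) determines both optimal margins for supermodular games. Each partition or copartition of the players bounds the margin from above, simply by adding constraints. The difficulty is to show that one of these bounds is attained. For this they cite a theorem of Fujishige (1984).

In this paper, we prove attainment directly. Take an optimal division with as few tight constraints as possible, and let $R$ be smallest among the tight sets and their complements. By symmetry, we may suppose that $R$ is tight. Every player outside $R$ then belongs to a tight set disjoint from $R$, since otherwise that player could pay a little to a member of $R$. The maximal such sets, together with $R$, form the required partition. This one argument gives both formulas in full generality.

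## Related Work

The standard proofs of Fujishige's theorem have three stages. They first obtain a family of sets that covers all players equally often, using linear programming duality or two successive truncations (Frank and Tardos 1988; Naitoh and Fujishige 1992). They then uncross this family, and finally decompose it into partitions and copartitions. See Fujishige (2005) and Schrijver (2003, Section 49.10); the latter proof is reproduced by Maggiorano, Sosso, and Stauffer (2025). Our proof constructs no such family, so there is nothing to uncross or decompose. Its last step resembles Schrijver's, which fixes a set and tries to complete it both to a partition and to a copartition. Our choice of $R$ leaves only one candidate to examine.

Maggiorano, Sosso, and Stauffer (2025) also give a different feasibility criterion, which yields a faster algorithm for the strong least core. It rests on Frank's discrete sandwich theorem and on the supermodularity of superadditive covers. We need neither result.

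The closest work in game theory concerns the kernel and the nucleolus. Transfers between two players underlie the kernel (Davis and Maschler 1965). Maschler, Peleg, and Shapley (1972) studied the coalitions of maximum excess in a supermodular game, using the closure property (2) below and the maximal such coalitions that avoid a given player. Arin and Iñarra (1998) showed that, at the nucleolus, these coalitions include a partition or a copartition, which they call an antipartition. The strong formula follows from their result by summation, so the conclusion of our Lemma 1 is not new. Our proof of it does not pass through the nucleolus or balanced collections. We describe these three papers from recollection and have not compared their proofs with ours line by line.

Two further ideas are borrowed. Choosing a smallest set among minimum cuts and their opposite sides is the method of *atoms* from graph connectivity (Watkins 1970; Mader 1970; Hamidoune 1977). A related choice appears in the reorientation algorithm of Ito et al. (2021). The symmetry that we use is *anti-duality* of games (Oishi and Nakayama 2009). Our contribution is the observation that one atom and one transfer suffice for the whole proof.

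## Preliminaries

Throughout, $V$ is a finite set with $|V|\ge 2$. A set $S$ is *nontrivial* if $\emptyset\subsetneq S\subsetneq V$. For $\boldsymbol{x}\in\mathbb{R}^V$, write $\boldsymbol{x}(S)=\sum_{v\in S}\boldsymbol{x}(v)$.

A function $p:2^V\to\mathbb{R}$ is *supermodular* if

$$p(S)+p(T)\le p(S\cap T)+p(S\cup T)$$

for all $S,T\subseteq V$. A real function on the nontrivial sets is *crossing supermodular* if this inequality holds whenever $S\cap T\ne\emptyset$ and $S\cup T\ne V$. Its negative is then *crossing submodular*. Nested pairs always give equality, so it does not matter whether they are included in the definition.

Let $\mathcal{P}_2(V)$ be the set of partitions of $V$ into at least two nonempty parts. Complementing every part gives a *copartition*, and $\bar{\mathcal{P}}_2(V)$ is the set of families so obtained. Below, all partitions and copartitions are of this kind. In such a family $\mathcal{S}$, every element of $V$ lies in the same number $m(\mathcal{S})$ of members: $m(\mathcal{S})=1$ for a partition, and $m(\mathcal{S})=|\mathcal{S}|-1$ for a copartition. A partition into two parts is also a copartition.

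### Cooperative Games

A *supermodular game* $(V,\nu)$ consists of the player set $V$ and a supermodular function $\nu:2^V\to\mathbb{R}$ with $\nu(\emptyset)=0$. We allow negative values.

Put $w(S)=1$ in the strong case and $w(S)=|S|$ in the weak case. Let $\epsilon^*$ be the largest $\epsilon$ for which some $\boldsymbol{x}\in\mathbb{R}^V$ satisfies

$$\boldsymbol{x}(V)=\nu(V),\qquad \boldsymbol{x}(S)\ge\nu(S)+\epsilon\,w(S)\quad\text{for all nontrivial }S. \tag{1}$$

The strong or weak *least core value* is $-\epsilon^*$, and the corresponding *least core* is the set of solutions of (1) at $\epsilon=\epsilon^*$.

The largest $\epsilon$ exists. Indeed, the minimum of $(\boldsymbol{x}(S)-\nu(S))/w(S)$ over nontrivial $S$ is continuous on the hyperplane $\boldsymbol{x}(V)=\nu(V)$. Its superlevel sets there are compact, because the singletons bound every coordinate from below and the sum is fixed.

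## Characterizations of Least Cores

In this section, we prove one lemma and derive both formulas from it. For a real function $p$ on the nontrivial sets and $t\in\mathbb{R}$, let

$$B(p,t)=\{\boldsymbol{x}\in\mathbb{R}^V \mid \boldsymbol{x}(V)=t,\ \boldsymbol{x}(S)\ge p(S)\text{ for all nontrivial }S\}.$$

The *slack* of a nontrivial set $S$ at $\boldsymbol{x}$ is $\boldsymbol{x}(S)-p(S)$. We call $S$ *tight* if its slack is zero.

**Lemma 1.** *Let $p$ be crossing supermodular, and let $\boldsymbol{x}$ be a point of $B(p,t)$ with the fewest tight sets. If $\boldsymbol{x}$ has a tight set, then some partition or copartition of $V$ consists of tight sets.*

*Proof.* Slack is nonnegative and crossing submodular. Hence, for tight sets $S$ and $T$,

$$S\cap T\neq\emptyset\ \text{ and }\ S\cup T\ne V\quad\Longrightarrow\quad S\cap T\text{ and }S\cup T\text{ are tight.} \tag{2}$$

Let $R$ be a smallest set such that $R$ or $V\setminus R$ is tight.

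*We may assume that $R$ is tight.* The function $p'(S)=p(V\setminus S)-t$ is crossing supermodular. If $\boldsymbol{y}(V)=t$, then $-\boldsymbol{y}(S)-p'(S)=\boldsymbol{y}(V\setminus S)-p(V\setminus S)$. Thus negation maps $B(p,t)$ onto $B(p',-t)$ and replaces all tight sets by their complements. This preserves both the hypotheses and the conclusion.

*Every tight set $S$ that meets $R$ contains $R$.* We have $S\cup R\ne V$, since otherwise $V\setminus S\subsetneq R$, contrary to the choice of $R$. So $S\cap R$ is tight by (2), and it equals $R$ by the same choice.

*Every $v\notin R$ lies in a tight set disjoint from $R$.* Otherwise, every tight set containing $v$ meets $R$, and therefore contains $R$. Transfer a positive amount, smaller than every positive slack, from $v$ to some $r\in R$. No tight set loses anything, and every positive slack stays positive. The new point is thus in $B(p,t)$ and has no new tight set. But $R$ is no longer tight, contrary to the choice of $\boldsymbol{x}$.

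The maximal tight subsets of $V\setminus R$ therefore cover $V\setminus R$. They are pairwise disjoint by (2), so together with $R$ they partition $V$. □

We apply the lemma to a supermodular game, with $p=\nu+\epsilon^*w$ and $t=\nu(V)$. Both choices of $w$ satisfy $w(S)+w(T)=w(S\cap T)+w(S\cup T)$, so $p$ is crossing supermodular. The set $B(p,t)$ is the least core. Take a point $\boldsymbol{x}$ in it with the fewest tight sets. It has at least one, since otherwise $\epsilon^*$ could be increased.

For every partition or copartition $\mathcal{S}$, adding the constraints of its members gives

$$m(\mathcal{S})\,\nu(V)=\sum_{S\in\mathcal{S}}\boldsymbol{x}(S)\ \ge\ \sum_{S\in\mathcal{S}}\nu(S)+\epsilon^*\sum_{S\in\mathcal{S}}w(S).$$

By Lemma 1, equality holds for some $\mathcal{S}$. Consequently,

$$\epsilon^*=\min_{\mathcal{S}\in\mathcal{P}_2(V)\cup\bar{\mathcal{P}}_2(V)}\ \frac{m(\mathcal{S})\,\nu(V)-\sum_{S\in\mathcal{S}}\nu(S)}{\sum_{S\in\mathcal{S}}w(S)}. \tag{3}$$

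The two theorems of Hatano and Yoshida (2017) now follow. We keep their numbering.

**Theorem 2.** *Every supermodular game $(V,\nu)$ with $|V|\ge2$ has strong least core value*

$$-\min\Big\{\min_{\mathcal{S}\in\mathcal{P}_2(V)}\frac{1}{|\mathcal{S}|}\Big(\nu(V)-\sum_{S\in\mathcal{S}}\nu(S)\Big),\ \min_{\mathcal{S}\in\bar{\mathcal{P}}_2(V)}\frac{1}{|\mathcal{S}|}\Big((|\mathcal{S}|-1)\nu(V)-\sum_{S\in\mathcal{S}}\nu(S)\Big)\Big\}.$$

*Proof.* With $w(S)=1$, the denominator in (3) is $|\mathcal{S}|$. □

**Theorem 3.** *Every supermodular game $(V,\nu)$ with $|V|\ge2$ has weak least core value*

$$-\frac{1}{|V|}\min_{\mathcal{S}\in\bar{\mathcal{P}}_2(V)}\Big(\nu(V)-\frac{1}{|\mathcal{S}|-1}\sum_{S\in\mathcal{S}}\nu(S)\Big).$$

*Proof.* With $w(S)=|S|$, the denominator in (3) is $m(\mathcal{S})|V|$, so the copartitions give the stated terms. All partitions have denominator $|V|$. Merging two parts does not increase the numerator, because $\nu(S)+\nu(T)\le\nu(S\cup T)$ for disjoint $S$ and $T$. Hence only partitions into two parts are needed, and these are copartitions. □

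This completes the proof of the main result. Hatano and Yoshida state it for $\nu\ge0$, and their linear program includes the constraint $\boldsymbol{x}\ge0$. That constraint changes neither value. The numerator in (3) is nonnegative for a partition, by merging all its parts. It is nonnegative for a copartition by the same argument, applied to the supermodular game $S\mapsto\nu(V\setminus S)-\nu(V)$. Thus $\epsilon^*\ge0$, and when $\nu\ge0$, every point of either least core satisfies $\boldsymbol{x}(v)\ge\nu(\{v\})\ge0$.

Lemma 1 also yields the theorem cited in the original proof, although we did not need it above.

**Corollary 4** (Fujishige 1984)**.** *If $|V|\ge 2$ and $f$ is a crossing submodular function on the nontrivial subsets of $V$, then*

$$\max\{\boldsymbol{y}(V)\mid \boldsymbol{y}\in\mathbb{R}^V,\ \boldsymbol{y}(S)\le f(S)\text{ for all nontrivial }S\}=\min_{\mathcal{S}\in\mathcal{P}_2(V)\cup\bar{\mathcal{P}}_2(V)}\frac{1}{m(\mathcal{S})}\sum_{S\in\mathcal{S}}f(S).$$

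*Proof.* The constraints hold when all coordinates are sufficiently negative, and the singleton constraints make the superlevel sets of the objective compact. So the maximum $\mu$ exists, and $B(-f,-\mu)$ consists of the negatives of the maximizers. Each of its points has a tight set, since otherwise a coordinate of a maximizer could be raised. Adding constraints gives $m(\mathcal{S})\mu\le\sum_{S\in\mathcal{S}}f(S)$ for every $\mathcal{S}$, and Lemma 1 gives equality for one of them. □

## Induced Subgraph Game and Airport Game

In this section, we illustrate the two outcomes of Lemma 1 with the two classes of games studied by Hatano and Yoshida. Let $V=\{1,2,3\}$ and consider the strong least core.

The induced subgraph game of a single hyperedge $V$ of weight one has $\nu(V)=1$ and $\nu(S)=0$ otherwise. The ratio in (3) is $1/3$ for the three singletons, $1/2$ for a partition into two parts, and $2/3$ for the three pairs. Hence $\epsilon^*=1/3$. At $\boldsymbol{x}=(1/3,1/3,1/3)$, the tight sets are the singletons, which form a partition.

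The airport game with three unit costs has $\nu(S)=-1$ for every nonempty $S$. The same ratios are now $2/3$, $1/2$, and $1/3$. At $\boldsymbol{x}=(-1/3,-1/3,-1/3)$, the tight sets are the pairs, which form a copartition.

Thus neither term of Theorem 2 can be dropped. The symmetry in the proof of Lemma 1 exchanges these two games.

## Conclusion

We proved the strong and weak least core formulas for finite supermodular games with at least two players directly from the definitions. After choosing an optimal division with the fewest tight sets, the proof needs only a smallest set among the tight sets and their complements, one transfer, and a summation. The same lemma gives the real-valued min-max form of Fujishige's theorem. The argument establishes existence, and we make no claim about running time or integrality.
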